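# On the Smallest Size of Goodness-of-fit Tests for Ergodic Diffusion Process with Shift Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negri and Zhou proposed two Cramér–von Mises tests for an ergodic diffusion whose drift is known up to a shift in a bounded interval. We ask how fast their size can decrease with the observation time $T$ without loss of power. Under the original conditions, the local time test can detect any given alternative with exponentially small size. The test based on the empirical distribution function can do so if and only if the invariant density satisfies an explicit Hardy-type condition. Otherwise its Bahadur slope is zero against every alternative. For drifts equivalent at infinity to $-\beta\,\mathrm{sgn}(x)|x|^\gamma$, the condition reads $\gamma\ge1/4$. For $0\le\gamma<1/4$ we find the speed of the large deviations, $T^{2(1+\gamma)/(3-2\gamma)}$, and their exact constant. For such drifts, under an additional smoothness condition, we also find the level below which the limit law stops giving the correct size on the logarithmic scale.

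## 1 Introduction

We study the two goodness-of-fit tests of Negri and Zhou [13] for an ergodic diffusion with unknown shift. The first statistic is an $L^2(dx)$ distance between the local time estimator (LTE) and the fitted invariant density. The second is the same distance between the empirical distribution function (EDF) and the fitted distribution function. At a fixed level, both tests are asymptotically parameter free and consistent. We determine how far the level can be lowered, and find that the two tests behave very differently.

Consider first $n$ independent observations. The classical Cramér–von Mises statistic exceeds $an$ with exponentially small probability, so its Bahadur slope is positive; see Bahadur [1] and Nikitin [15]. Heavy weights can destroy this property for statistics based on the EDF; see Groeneboom and Shorack [5]. Lebesgue measure is not such a weight when $F$ has exponential tails, since Bernstein's inequality in Hilbert space then applies to $\hat F_n-F$.

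The conditions of [13] give the invariant law exponential tails. Nevertheless, we show that if the drift tends to $\mp\beta$ at $\pm\infty$, the EDF statistic $\Delta_T$ satisfies
$$\ln \mathbf P(\Delta_T>aT)\sim-\tfrac35\,(10\beta^5a)^{1/3}\,T^{2/3}.$$
To detect an alternative with size $\varepsilon$, this test therefore needs an observation time of order $\ln^{3/2}(1/\varepsilon)$. For the LTE test, a time of order $\ln(1/\varepsilon)$ is enough. The cause is a single long excursion.

For diffusions, Kutoyants [10] obtained parameter free tests for power drifts with unknown shift and scale. Kleptsyna and Kutoyants [8] obtained distribution free tests for regular parametric families. These works concern a fixed level.

Subexponential large deviations of time averages were described by Nickelsen and Touchette [14]; see also Ferré [4]. The closest result is due to Bazhba, Blanchet, Laeven and Zwart [2]. For the drift $-\mathrm{sgn}(x)|x|^\gamma$ with $0<\gamma\le1$, and for $p>2\gamma$, they find the large deviations of $\int_0^T|X_t|^pdt$. We borrow their combination of regeneration and small noise scaling, and our speed is theirs at $p=1/2$. However, that additive functional bounds our statistic from one side only. It gives neither a lower bound on the size nor the constant.

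For sums of real Weibull-like variables, the passage from Gaussian behaviour to one big jump was studied by Nagaev [12] and by Brosset, Klein, Lagnoux and Petit [3]. There the two mechanisms mix at the transition. For $\Delta_T$ they do not, and the exponent is the minimum of the two. Finally, our criterion has the form of Muckenhoupt's condition for weighted Hardy inequalities [11].

## 2 Main Results

We observe
$$dX_t=S(X_t)\,dt+dW_t,\qquad 0\le t\le T,$$
with nonrandom $X_0$. The null hypothesis is that $S=S_*(\cdot-\vartheta_0)$ for some $\vartheta_0$ in a bounded open interval $\Theta$. We fix $\vartheta_0$ and write $\mathbf P,\mathbf E$ for the corresponding probability and expectation. The size of a test is its rejection probability under $\mathbf P$. The following conditions are among those of [13].

$\mathcal A_0$. *We have* $\limsup_{|x|\to\infty}\mathrm{sgn}(x)S_*(x)<0$.

$\mathcal A_1$. *The function $S_*$ is continuously differentiable and $S_*'$ has a polynomial majorant.*

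Let $f(x)\propto\exp\{2\int_0^xS_*\}$ be the invariant density, $F$ its distribution function, and $I=\int S_*'^2f$. The maximum likelihood estimator (MLE) $\hat\vartheta_T$ maximizes over $\overline\Theta$ the function
$$L(\theta)=\int_0^TS_*(X_t-\theta)\,dX_t-\frac12\int_0^TS_*(X_t-\theta)^2dt .$$
The EDF is $\hat F_T(x)=T^{-1}\int_0^T\mathbf 1_{\{X_t<x\}}dt$, and the LTE $\hat f_T$ is its density. With $\|\cdot\|$ the norm of $L^2(\mathbb R,dx)$, the statistics are
$$\delta_T=T\|\hat f_T-f(\cdot-\hat\vartheta_T)\|^2,\qquad \Delta_T=T\|\hat F_T-F(\cdot-\hat\vartheta_T)\|^2 .$$

Put
$$s(x)=\int_0^x\frac{dy}{f(y)},\qquad B(x)=F(x)(1-F(x))\,|s(x)|,$$
and introduce the following condition.

$\mathcal B$. *We have* $\sup_x|x|^{1/2}B(x)<\infty$.

**Theorem 2.1.** *Let $\mathcal A_0$ and $\mathcal A_1$ hold. There are $C,c>0$ such that, for $T\ge1$ and $0\le z\le T$:*

*(i) $\mathbf P(\delta_T>z)\le Ce^{-cz}$;*

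*(ii) $\mathbf P(\Delta_T>z)\le C\exp\{-c\min(z,(Tz)^{1/3})\}$;*

*(iii) if $\mathcal B$ holds, then $\mathbf P(\Delta_T>z)\le Ce^{-cz}$.*

*Conversely:*

*(iv) if $\mathcal B$ fails, then $T^{-1}\ln\mathbf P(\Delta_T>aT)\to0$ for every $a>0$. This remains true when the MLE is replaced by any estimator with values in $\overline\Theta$.*

The proof is given in Section 3.

We next consider drifts with power tails. Let $\beta>0$, $\gamma\ge0$ and $b(y)=\beta y^\gamma$.

$\mathcal T_\gamma$. *As $|x|\to\infty$, we have $S_*(x)\sim-\mathrm{sgn}(x)\,b(|x|)$.*

This condition implies $\mathcal A_0$. Compare $1-F$ with $f/b$, and $s$ with $1/(fb)$, by l'Hôpital's rule. As $x\to+\infty$, this gives
$$\frac{1-F(x)}{f(x)}\sim f(x)s(x)\sim\frac1{2b(x)},\qquad \ln s(x)\sim2\int_0^xb, \tag{2.1}$$
and similarly at $-\infty$. Hence $B(x)\sim(2b(|x|))^{-2}$, and **under $\mathcal T_\gamma$, condition $\mathcal B$ holds if and only if $\gamma\ge1/4$.**

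For $0\le\gamma<1/4$ define
$$\alpha=\frac{2(1+\gamma)}{3-2\gamma}\in\Big[\frac23,1\Big),\qquad \mathcal J(\ell)=\int_0^R\Big(\frac2{\ell(y)}+\frac{b(y)^2\ell(y)}2\Big)dy,$$
$$K=\inf\Big\{\mathcal J(\ell):\ \int_0^R\Big(\int_y^R\ell\Big)^2dy\ge1\Big\}. \tag{2.2}$$
The infimum is over all $R>0$ and all positive, continuous, integrable $\ell$ on $(0,R)$.

By [13], $\Delta_T$ converges in law to $\Delta=\|\zeta\|^2$, where
$$\zeta(x)=\int\Big(2\,\frac{F(x\wedge y)-F(x)F(y)}{\sqrt{f(y)}}+\frac1IS_*'(y)\sqrt{f(y)}\,f(x)\Big)dW(y)$$
and $W(\cdot)$ is a two-sided Wiener process. (The preprint [13] has a minus sign before the second term. The plus sign is the one that makes $\zeta$ uncorrelated with the score. Our proofs do not use this formula.) Let $\lambda$ be the largest eigenvalue of the covariance of $\zeta$, so that
$$\ln\mathbf P(\Delta>z)\sim-z/(2\lambda),\qquad z\to\infty. \tag{2.3}$$
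For moderate thresholds we need more smoothness.

$\mathcal R$. *The function $V=(S_*'+S_*^2)/2$ has bounded continuous derivatives of orders 1, 2 and 3.*

**Theorem 2.2.** *Let $\mathcal A_1$ and $\mathcal T_\gamma$ hold with $0\le\gamma<1/4$. Then $0<K<\infty$, and $K=\frac35(10\beta^5)^{1/3}$ when $\gamma=0$. Let $z_T\to\infty$ with $z_T=O(T)$.*

*(i) If $z_T/T^{\alpha/(2-\alpha)}\to\infty$, in particular if $z_T=aT$, then*
$$-\ln\mathbf P(\Delta_T>z_T)\sim K\,(Tz_T)^{\alpha/2}.$$

*(ii) If $\mathcal R$ holds, then with no further restriction on $z_T$,*
$$-\ln\mathbf P(\Delta_T>z_T)\sim\min\Big\{\frac{z_T}{2\lambda},\ K\,(Tz_T)^{\alpha/2}\Big\}.$$

The proof is given in Section 4. The consequences for the tests are drawn in Section 5.

## 3 Proof of Theorem 2.1

The conditions, and the constants $K$ and $\lambda$, are unchanged by a translation of $S_*$. Translating also the process and the parameter, we may assume that $X_0=0$, $\vartheta_0=0\in\Theta$ and $S=S_*$. The letters $C,c$ denote positive constants that may change from line to line.

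Condition $\mathcal A_0$ gives $f(x)\le Ce^{-c(x-y)}f(y)$ for $0\le y\le x$. Consequently, for $y\ge0$ and fixed $p\ge0$,
$$1-F(y)\le Cf(y),\qquad \int_y^\infty f^2\le Cf(y)^2,\qquad f(y)s(y)\le C, \tag{3.1}$$
$$s(y/2)\le Ce^{-cy}s(y),\qquad\int_y^\infty(1+x^p)f(x)\,dx\le C(1+y^p)(1-F(y)). \tag{3.2}$$
For the last bound, sum the inequalities $\int_{y+j}^{y+j+1}f\le Ce^{-cj}(1-F(y))$ with weights $1+(y+j+1)^p$. The mirror bounds hold for $y\le0$. In particular, $B$ is bounded.

For small $c_0>0$, the function $u(x)=\cosh(c_0x)$ satisfies $\frac12u''+Su'\le C-cu$. Hence
$$\sup_{\theta\in\overline\Theta}\ \sup_{t\ge0}\ \mathbf E_\theta\, e^{c_0|X_t|}<\infty. \tag{3.3}$$

Let $\sigma_0=0$. Let $\sigma_k$ be the first return to $0$ after the first visit to $\{-1,1\}$ that follows $\sigma_{k-1}$. The pieces of the path between these times, called cycles, are independent and identically distributed. Put $D_k=\sigma_k-\sigma_{k-1}$ and $\mu=\mathbf ED_1$. Then $\mathbf E\int_0^{\sigma_1}h(X_t)dt=\mu\int hf$. Moreover, with a constant $\pi_+\in(0,1)$,
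$$\mathbf P\Big(\max_{t\le\sigma_1}X_t\ge y\Big)=\pi_+\,\frac{s(1)}{s(y)}\le Ce^{-cy},\qquad y\ge1. \tag{3.4}$$

**Lemma 3.1.** *Let $p\ge0$ and $\sup_x|x|^pB(x)<\infty$. Then $\int_0^{\sigma_1}(1+|X_t|^p)dt$ has a finite exponential moment.*

**Proof.** The exit time from $(-1,1)$ has an exponential moment. By symmetry it remains to treat the process started at $1$ and killed at $0$.

Put $\nu(dy)=(1+y^p)f(y)dy$. By (3.2) and the assumption, $\nu[y,\infty)\le C_1/(1+s(y))$ for $y\ge0$. By Kac's moment formula, the $n$-th moment of the integral is $n!\,(\mathcal G^n1)(1)$, where
$$\mathcal Gu(x)=2\int_0^\infty s(x\wedge y)\,u(y)\,\nu(dy).$$
Integration by parts gives $\mathcal G1\le2C_1\ln(1+s)\le2C_1\sqrt s$ and
$$\mathcal G\sqrt s\le2C_1\Big(\int_0^s\tfrac32t^{-1/2}dt+s\int_s^\infty\tfrac12t^{-3/2}dt\Big)=8C_1\sqrt s .$$
Thus the $n$-th moment is at most $n!\,(8C_1)^n\sqrt{s(1)}$. ∎

The case $p=0$ shows that $D_1$ has an exponential moment. So for each $\epsilon\in(0,1)$,
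$$\mathbf P\big(\sigma_{\lceil(1+\epsilon)T/\mu\rceil}\le T\big)+\mathbf P\big(\sigma_{\lfloor(1-\epsilon)T/\mu\rfloor}>T\big)\le Ce^{-cT}. \tag{3.5}$$

We use the following consequence of Pinelis [16, Theorem 3.1]. If the $Z_k$ are centred i.i.d. vectors in a separable Hilbert space and $\kappa>0$, then
$$\mathbf P\Big(\max_{k\le n}\|Z_1+\dots+Z_k\|\ge r\Big)\le2\exp\Big\{-\kappa r+\tfrac12n\kappa^2\,\mathbf E\|Z_1\|^2e^{\kappa\|Z_1\|}\Big\}. \tag{3.6}$$

Let $g$ be a function with values in such a space, with $\int\|g\|f<\infty$ and $\int gf=0$. Write
$$U_t=\int_0^tg(X_u)du,\qquad Y_k=U_{\sigma_k}-U_{\sigma_{k-1}},\qquad Y_k^*=\max_{\sigma_{k-1}\le t\le\sigma_k}\|U_t-U_{\sigma_{k-1}}\| .$$
The $Y_k$ are centred.

**Lemma 3.2.** *Suppose that $\mathbf E\exp\{c_1(Y_1^*)^q\}\le C_1$ for some $q\in(0,1]$. Then, for $T\ge1$ and $0\le r\le T$,*
$$\mathbf P\Big(\max_{t\le T}\|U_t\|>r\Big)\le C\exp\{-c\min(r^2/T,\,r^q)\},$$
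*where $C,c$ depend on $g$ only through $q,c_1,C_1$.*

**Proof.** We may assume that $r/\sqrt T$ is large. Let $n=\lceil3T/(2\mu)\rceil$. Outside an event of probability $Ce^{-cT}+CTe^{-cr^q}$, we have $\sigma_n>T$ and $\max_{k\le n}Y_k^*\le r/3$. The factor $T$ can be absorbed because $r\ge\sqrt T$.

Put $Z_k=Y_k\mathbf 1_{\{Y_k^*\le r/3\}}$. Then $n\|\mathbf EZ_1\|\le3n\mathbf E(Y_1^*)^2/r\le r/3$. Take $\kappa=c_2\min(r/T,r^{q-1})$ with $c_2$ small. Since $\kappa\|Z_1\|\le c_2(Y_1^*)^q$, inequality (3.6) gives
$$\mathbf P\Big(\max_{k\le n}\Big\|\sum_{i\le k}(Z_i-\mathbf EZ_i)\Big\|\ge\frac r3\Big)\le2e^{-\kappa r/3+CT\kappa^2}\le2e^{-\kappa r/6}.\qquad∎$$

The next lemma follows the method of Ibragimov and Has'minskii [6].

**Lemma 3.3.** *For $T\ge1$ and $u\ge0$, we have $\mathbf P(\sqrt T|\hat\vartheta_T|>u)\le Ce^{-cu^2}$.*

**Proof.** Put $h_\theta=S(\cdot-\theta)-S$, $N=\int_0^Th_\theta(X_t)dW_t$ and $Q=\int_0^Th_\theta(X_t)^2dt$. The likelihood ratio is $Z(\theta)=e^{N-Q/2}$. Since
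$$Z^{1/2}=\big(e^{3N/4-9Q/32}\big)^{2/3}\big(e^{-3Q/16}\big)^{1/3},$$
Hölder's inequality gives $\mathbf EZ^{1/2}\le(\mathbf Ee^{-3Q/16})^{1/3}$.

The function $\theta\mapsto\int\min(1,h_\theta^2/\theta^2)f$ extends continuously to $\overline\Theta$. It is positive there, because by $\mathcal A_0$ the drift is neither constant nor periodic. Lemma 3.2 for bounded $g$ therefore gives $\mathbf P(Q<c\theta^2T)\le Ce^{-cT}$, uniformly in $\theta$. As $\Theta$ is bounded,
$$\mathbf EZ(\theta)^{1/2}\le Ce^{-cT\theta^2}.$$

By the stochastic Fubini theorem, $L$ is absolutely continuous, with derivative
$$\dot L(\theta)=-\int_0^TS'(X_t-\theta)\,[dX_t-S(X_t-\theta)dt].$$
By (3.3), $\mathbf E[Z\dot L^2]=\mathbf E_\theta\dot L^2\le CT$. Let $\theta_1=u/\sqrt T<\theta_2=\sup\Theta$. Since $Z(\hat\vartheta_T)\ge1$, the Markov and Cauchy–Schwarz inequalities give
$$\begin{aligned}\mathbf P(\hat\vartheta_T>\theta_1)&\le\mathbf EZ(\theta_1)^{3/4}+\int_{\theta_1}^{\theta_2}\mathbf E\big[Z^{3/4}|\dot L|\big]d\theta\\&\le Ce^{-cu^2}+C\sqrt T\int_{\theta_1}^\infty e^{-cT\theta^2}d\theta\le Ce^{-cu^2}.\end{aligned}$$
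Negative values are treated in the same way. ∎

**Proof of Theorem 2.1 (i)–(iii).** We have $\|f(\cdot-\theta)-f\|\le|\theta|\,\|f'\|$ and $\|F(\cdot-\theta)-F\|\le|\theta|\,\|f\|$. By Lemma 3.3, it suffices to bound the probabilities that $T\|\hat f_T-f\|$ and $T\|\hat F_T-F\|$ exceed $r=\sqrt{Tz}/2$.

For (i), we use the representation [9, Theorem 4.11]
$$T(\hat f_T-f)=\int_0^{X_T}M(y,\cdot)\,dy-\int_0^TM(X_t,\cdot)\,dW_t,\qquad M(y,x)=2f(x)\frac{\mathbf 1_{\{y>x\}}-F(y)}{f(y)} .$$
By (3.1),
$$\|M(y,\cdot)\|^2=\frac4{f(y)^2}\Big[(1-F(y))^2\int_{-\infty}^yf^2+F(y)^2\int_y^\infty f^2\Big]\le C .$$
The first term of the representation has norm at most $C|X_T|$. By (3.3), it exceeds $r/2$ with probability at most $Ce^{-cr}\le Ce^{-cz/2}$. The second term is a continuous Hilbert-valued martingale with quadratic variation at most $CT$. Such a martingale exceeds $r/2$ in norm with probability at most $Ce^{-cr^2/T}$ (Kallenberg and Sztencel [7]). This proves (i).

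Next, $T(\hat F_T-F)=U_T$ for $g=g_0$, where
$$g_0(y)=\mathbf 1_{\{y<\,\cdot\,\}}-F,\qquad\|g_0(y)-g_0(0)\|=|y|^{1/2}.$$
Under $\mathcal B$, Lemma 3.1 with $p=1/2$ allows us to apply Lemma 3.2 with $q=1$. This proves (iii).

In general, let $\bar X\ge1$ be the maximum of $|X|$ over the first cycle. Then $(Y_1^*)^{2/3}\le CD_1^{2/3}\bar X^{1/3}\le C(D_1+\bar X)$. By (3.4) and its mirror bound, Lemma 3.2 applies with $q=2/3$. This proves (ii). ∎

**Proof of Theorem 2.1 (iv).** By symmetry, assume that $\sqrt y\,B(y)\to\infty$ along a sequence $y\to+\infty$. Put
$$C_0=\sup_{\theta\in\overline\Theta}\|1-F(\cdot-\theta)\|_{L^2(0,\infty)},\qquad q=\frac{\sqrt a+C_0}{\sqrt{y/2}} .$$
Let $E_T$ be the event that $X$ spends a time greater than $qT$ in $[y/2,\infty)$. On $E_T$ we have $1-\hat F_T>q$ on $(0,y/2)$. Hence $\Delta_T>aT$ on $E_T$, whatever the estimator.

Define
$$u(x)=1+k\,\frac{s((x\vee0)\wedge y)}{s(y)},\qquad k^2=\frac{5q}{1-F(y)} .$$
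Let $\tilde{\mathbf P}$ be the law of the diffusion with drift $S+u'/u$. The added term is bounded and compactly supported, and the new invariant density $\tilde f$ is proportional to $u^2f$.

By (3.1) and (3.2), $\int_0^{y/2}s^2f\le Cye^{-cy}s(y)$. Thus, for large $y$ in our sequence,
$$\int_{-\infty}^{y/2}u^2f\le2+\frac{Cq\,ye^{-cy}}{B(y)}\le3,\qquad\int_{y/2}^\infty u^2f\ge5q .$$
So $\tilde f$ gives $[y/2,\infty)$ a mass of at least $5q/(5q+3)>q$, and $\tilde{\mathbf P}(E_T)\to1$.

By Girsanov's theorem and the ergodic theorem, in $\tilde{\mathbf P}$-probability,
$$\frac1T\ln\frac{d\tilde{\mathbf P}}{d\mathbf P}\longrightarrow\frac{\int u'^2f}{2\int u^2f}\le\frac{k^2}{2s(y)}\le\frac{5q}{2B(y)} .$$
Therefore
$$\liminf_{T\to\infty}\frac1T\ln\mathbf P(\Delta_T>aT)\ge-\frac{5(\sqrt a+C_0)}{\sqrt{2y}\,B(y)} .$$
The right side tends to $0$ along our sequence. ∎

**Remark.** The effect in (iv) comes from the use of Lebesgue measure. In $L^2$ of a finite measure the function $g_0$ is bounded, and Lemma 3.2 always applies with $q=1$.

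## 4 Proof of Theorem 2.2

We keep the normalization of Section 3 and assume $\mathcal T_\gamma$ with $0\le\gamma<1/4$. We treat in turn the constant, one cycle, the sum of the cycles, and the estimator.

**Lemma 4.1.** *We have $0<K<\infty$. If $\gamma=0$, then $K=\frac35(10\beta^5)^{1/3}$.*

**Proof.** Constant functions $\ell$ show that $K<\infty$. Let $\ell$ be admissible in (2.2), and put $h(y)=\int_y^R\ell$. The arithmetic–geometric mean inequality and Minkowski's inequality give
$$\mathcal J(\ell)\ge2\int_0^Rb,\qquad1\le\|h\|\le\int_0^R\sqrt y\,\ell(y)\,dy\le2\beta^{-2}R^{1/2-2\gamma}\mathcal J(\ell).$$
The first bound for $R\ge1$ and the second for $R\le1$ show that $K>0$.

Now let $\gamma=0$ and $t=h(0)$. By the Cauchy–Schwarz inequality,
$$1\le\Big(\int_0^R h^2\Big)^2\le\int_0^R h^4\ell\cdot\int_0^R\frac1\ell=\frac{t^5}5\int_0^R\frac1\ell .$$
Hence $\mathcal J(\ell)\ge10t^{-5}+\beta^2t/2$. For each $t$, equality holds for $h(y)=t(1-y/R)^{1/3}$ with $R=5/(3t^2)$. The minimum over $t$ is attained at $t^3=10/\beta$ and has the stated value. ∎

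For $y>0$, let $\tau(y)$ be the time that the first cycle spends above $y$. For $y<0$, let it be the time spent below $y$.

**Lemma 4.2.** *As $r\to\infty$, we have $\ln\mathbf P(\|\tau\|>r)\sim-Kr^\alpha$.*

**Proof.** Put $\rho=r^{2/(3-2\gamma)}$ and $v=\rho^{1+\gamma}=r^\alpha$. The process $x_t=\rho^{-1}X_{\rho^{1-\gamma}t}$ solves
$$dx_t=S_\rho(x_t)dt+v^{-1/2}dw_t,\qquad S_\rho(y)=\rho^{-\gamma}S(\rho y),$$
where $w$ is a Wiener process. We have $S_\rho\to-b$ uniformly on compact subsets of $(0,\infty)$. Let $\tau_\rho$ be the analogue of $\tau$ for $x$. Then $\|\tau\|=r\|\tau_\rho\|$.

*Lower bound.* Take $\ell$ with $\mathcal J(\ell)<\infty$ and strict inequality in the constraint of (2.2). This restriction does not change the infimum. Take $y_0>0$ so small that $\int_{y_0}^R(\int_y^R\ell)^2dy>1$. By (3.4) and (2.1), the rescaled cycle reaches $y_0$ with probability $\exp\{-v(2\int_0^{y_0}b+o(1))\}$.

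Let $\phi$ be the path that goes from $y_0$ to $R$ and back with speed $2/\ell(\phi)$. It spends time $\int_y^R\ell$ above $y\in(y_0,R)$. Its action is
$$\frac12\int(\dot\phi+b(\phi))^2dt=\frac12\int(\dot\phi^2+b(\phi)^2)dt=\int_{y_0}^R\Big(\frac2\ell+\frac{b^2\ell}2\Big)dy\le\mathcal J(\ell).$$

Restart $x$ at $y_0$. By Gronwall's lemma, for large $\rho$ the process $x$ is uniformly close to $\phi$ whenever $v^{-1/2}w$ is uniformly close to $\phi-y_0+\int_0^\cdot b(\phi)$. By Schilder's theorem, any fixed tube around $\phi$ therefore has probability at least $\exp\{-v(\mathcal J(\ell)+o(1))\}$.

For a positive path, the squared norm of $y\mapsto\int\mathbf 1_{\{x_t>y\}}dt$ equals $\iint\min(x_t,x_{t'})\,dt\,dt'$. This is continuous in the uniform norm. So in a narrow tube the cycle does not end, and $\|\tau_\rho\|>1$. Letting $y_0\to0$ and minimizing over $\ell$ gives the lower bound.

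*Upper bound: reduction to linear functionals.* A cycle leaves $[-1,1]$ on one side only. The other side contributes at most $D_1$ to $\|\tau\|$. Since $D_1$ has an exponential tail and $\alpha<1$, it is enough, by symmetry, to consider $\tau$ on $(0,\infty)$.

By (3.4), (2.1) and Lemma 3.1 with $p=2\gamma$, we can choose $A$ so large that the event
$$E=\Big\{\bar x\le A,\ \int|x_t|^{2\gamma}dt\le A\Big\}$$
fails with probability $O(e^{-Kv})$. Here $\bar x$ is the maximum of $x$ over the cycle, and time integrals are taken over the cycle.

On $E$, the function $\tau_\rho$ is nonincreasing and lies between $0$ and $Ay^{-2\gamma}\mathbf 1_{\{y\le A\}}$. This majorant is square integrable because $\gamma<1/4$. By Helly's theorem and dominated convergence, such functions form a compact subset of $L^2(0,\infty)$.

Fix $\epsilon>0$. By compactness there are finitely many nonnegative $e\in C_c^\infty(0,\infty)$ with $\|e\|=1$ such that, on $E$, the inequality $\|\tau_\rho\|\ge1+\epsilon$ implies $\langle e,\tau_\rho\rangle>1$ for one of them. With $G(y)=\int_0^{y\vee0}e$, we have $\langle e,\tau_\rho\rangle=\int G(x_t)dt$. As $\epsilon$ is arbitrary, it suffices to prove that
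$$\limsup_{r\to\infty}\frac1v\ln\mathbf P\Big(E,\ \int G(x_t)dt>1\Big)\le-K. \tag{4.1}$$

*Upper bound: two supermartingales.* Let $G=0$ on $[0,y_0]$, where $y_0>0$, and fix $y_0\le R'<R$. For
$$0\le\kappa<\kappa^*:=\inf_{(0,R]}\frac{b^2}{2G},$$
put
$$p_\kappa=\sqrt{b^2-2\kappa G},\qquad\psi(y)=\int_0^y(b-p_\kappa),\qquad u_+(y)=s(\rho y)e^{-v\psi(y)},\qquad u_-(y)=e^{v\psi(y)} .$$
The function $\psi$ is smooth on $[0,R]$, vanishes on $[0,y_0]$, and satisfies $\frac12\psi'^2-b\psi'+\kappa G=0$. For the generator $\mathcal L=S_\rho\partial+(2v)^{-1}\partial^2$ we compute
$$\frac{\mathcal Lu_-}{v\,u_-}=S_\rho\psi'+\frac{\psi'^2}2+\frac{\psi''}{2v},\qquad\frac{\mathcal Lu_+}{v\,u_+}=-\Big(S_\rho+\frac{\rho^{-\gamma}}{(fs)(\rho y)}\Big)\psi'+\frac{\psi'^2}2-\frac{\psi''}{2v}.$$
By (2.1), both expressions tend to $-\kappa G$ uniformly on $[y_0,R]$. Both vanish on $(0,y_0]$. So there are $\eta_\rho\to0$ such that, with
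$$\mathcal E_t=\exp\Big\{v\int_0^t\big(\kappa G-\eta_\rho\mathbf 1_{[y_0,R]}\big)(x_{t'})\,dt'\Big\},$$
the processes $u_\pm(x_t)\mathcal E_t$ are supermartingales while $x$ stays in $(0,R)$.

Apply optional stopping to $u_+$ from the first visit to $1/\rho$ until the exit from $(0,R')$. Then apply it to $u_-$ from $R'$ until the exit from $(0,R)$. For the value $\mathcal E$ at the end of the cycle, this gives
$$\mathbf E\big[\mathcal E;\ R'\le\bar x<R\big]\le\frac{s(1)}{s(\rho R')}\,e^{2v\psi(R')}=\exp\Big\{-v\Big(2\int_0^{R'}p_\kappa+o(1)\Big)\Big\}.$$
On $E$, the time spent in $[y_0,R]$ is at most $Ay_0^{-2\gamma}$. Put $\Lambda(\kappa)=\kappa+2\int_0^Rp_\kappa$. Markov's inequality now yields
$$\limsup_{r\to\infty}\frac1v\ln\mathbf P\Big(E,\ \int G(x_t)dt>1,\ R'\le\bar x<R\Big)\le-\sup_{0\le\kappa<\kappa^*}\Lambda(\kappa)+2b(R)(R-R'). \tag{4.2}$$

*Upper bound: the constant.* We claim that $\sup\Lambda\ge K$. This is clear if $\kappa^*=\infty$. Otherwise the infimum defining $\kappa^*$ is attained at some $y^*\in(y_0,R]$. Put $\ell_\kappa=2/p_\kappa$ and $j(\kappa)=\int_0^RG\ell_\kappa$. The function $j$ is continuous, and
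$$\mathcal J(\ell_\kappa)=\Lambda(\kappa)-\kappa(1-j(\kappa)).$$
Any $\ell$ with $\int_0^RG\ell\ge1$ satisfies the constraint in (2.2), because $\int_0^R G\ell=\int_0^Re(y)(\int_y^R\ell)\,dy$ and $\|e\|=1$. So the claim holds if $j(0)\ge1$, and also if $j(\kappa)=1$ for some $\kappa$.

In the remaining case, $j<1$ on $[0,\kappa^*)$. Add to $\ell_\kappa$ a continuous function $k\ge0$, supported near $y^*$, with $\int Gk=1-j(\kappa)$. This increases $\mathcal J$ by at most $\frac12\int b^2k$, which tends to $\kappa^*(1-j(\kappa))$ as the support shrinks. Hence $K\le\Lambda(\kappa)+\kappa^*-\kappa$. Letting $\kappa\uparrow\kappa^*$ proves the claim.

Finally, cover $[y_0,A]$ by finitely many short intervals $[R',R)$. Then (4.2) gives (4.1). ∎

Now let $g(y)=g_0(y)+\varphi(y)f$, where $\varphi$ is a bounded real function with $\int\varphi f=0$. The integral of $g_0(X_t)-g_0(0)$ over an initial part of the first cycle has norm at most $\|\tau\|$, with equality for the whole cycle. Therefore
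$$\|\tau\|-CD_1\le\|Y_1\|\le Y_1^*\le\|\tau\|+CD_1 .$$
Lemma 4.2 then gives
$$\ln\mathbf P(\|Y_1\|>r)\sim-Kr^\alpha,\qquad\mathbf E\exp\{K'(Y_1^*)^\alpha\}<\infty\quad\text{for }K'<K. \tag{4.3}$$
Let $\lambda_g>0$ be the largest eigenvalue of $\mathrm{Cov}(Y_1)/\mu$.

**Lemma 4.3.** *Let $z\to\infty$ with $z=O(T)$, and put $r=\sqrt{Tz}$. Then*
$$-\ln\mathbf P(\|U_T\|>r)\sim m:=\min\Big\{\frac z{2\lambda_g},\,Kr^\alpha\Big\}.$$

**Proof.** Note that $m\to\infty$, $m=o(r)$, $r/\sqrt T\to\infty$ and $r=O(T)$. Fix a small $\epsilon>0$.

*Lower bound.* By Lemma 3.2, $\mathbf P(\max_{t\le T}\|U_t\|\le\epsilon r)\to1$. The strong Markov property at $\sigma_k$ gives, uniformly in $k$,
$$\mathbf P(\|U_T\|>r)\ge(1-o(1))\Big[\mathbf P\big(\|Y_1+\dots+Y_k\|>(1+\epsilon)r\big)-\mathbf P(\sigma_k>T)\Big].$$
When $m=Kr^\alpha$, take $k=1$ and use (4.3).

When $m=z/(2\lambda_g)$, we have $z=o(T)$. Take $k=\lfloor(1-\epsilon)T/\mu\rfloor$. Choose a bounded, compactly supported unit vector $e$ with $\mathrm{Var}\langle e,Y_1\rangle\ge(1-\epsilon)\mu\lambda_g$. Since $|\langle e,Y_1\rangle|\le CD_1$, Cramér's moderate deviation theorem applies. It bounds the first probability from below by
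$$\exp\Big\{-\frac{(1+\epsilon)^2+o(1)}{(1-\epsilon)^2}\,m\Big\}.$$
In both cases $\mathbf P(\sigma_k>T)\le Ce^{-cT}$ is negligible. Letting $\epsilon\to0$ gives the lower bound.

*Upper bound: decomposition.* Let $n=\lceil(1+\epsilon)T/\mu\rceil$, and let $\eta\in(0,\epsilon)$ be small. Choose an orthogonal projection $\Pi$ onto a finite-dimensional space of bounded, compactly supported functions, with $\mathbf E\|(1-\Pi)Y_1\|^2<\eta$. Call the $k$-th cycle big if $Y_k^*>\eta r$. Put
$$\Gamma=\max_{k\le n}\|\Pi(Y_1+\dots+Y_k)\|,\qquad J=\sum_{k\le n}(Y_k^*)^\alpha\,\mathbf 1_{\{Y_k^*>\eta r\}} .$$

Let $Z_k=(1-\Pi)Y_k\mathbf 1_{\{Y_k^*\le\eta r\}}$. By (4.3), $n\|\mathbf EZ_1\|\to0$. Take $\kappa=3m/(\epsilon r)$, which tends to $0$. For small $\eta$,
$$\kappa\|Z_1\|\le3K\epsilon^{-1}\eta^{1-\alpha}(Y_1^*)^\alpha\le\tfrac12K(Y_1^*)^\alpha .$$
By dominated convergence, the expectation in (3.6) for $Z_1-\mathbf EZ_1$ is eventually below $\eta$. Also $n\kappa^2\le C\epsilon^{-2}m$, because $m\le z/(2\lambda_g)$. Hence, for small $\eta$,
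$$\mathbf P\Big(\max_{k\le n}\|Z_1+\dots+Z_k\|>2\epsilon r\Big)\le2e^{-3m+C\epsilon^{-2}\eta m}\le2e^{-2m}.$$

The big cycles contribute at most $J^{1/\alpha}$ in norm, since $\alpha<1$. The unfinished cycle is either big or contributes at most $\eta r$. Its projection by $\Pi$ has norm at most $C\max_{k\le n}D_k$, because $\Pi g$ is bounded. Using (3.5), we find that outside an event of probability $O(e^{-2m})$,
$$\|\Pi U_T\|\le\Gamma+\epsilon r,\qquad\|(1-\Pi)U_T\|\le J^{1/\alpha}+3\epsilon r .$$
Outside that event, $\|U_T\|>r$ therefore implies
$$\Gamma\ge a_1r,\qquad J\ge(a_2r)^\alpha \tag{4.4}$$
for some $a_1,a_2\in\epsilon\mathbb Z\cap[0,1]$ with $a_1^2+a_2^2\ge(1-6\epsilon)^2$.

*Upper bound: the joint estimate.* Let $e$ be a unit vector in the range of $\Pi$. Put
$$\xi_k=\langle e,Y_k\rangle,\qquad\chi_k=(1-\epsilon)K(Y_k^*)^\alpha\mathbf 1_{\{Y_k^*>\eta r\}},\qquad\kappa=2a_1m/r .$$
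Again $\kappa\to0$, and $|\xi_1|\le CD_1$. By Hölder's inequality and (4.3), a big cycle contributes $o(1/T)$ to both $\mathbf Ee^{\kappa\xi_1+\chi_1}$ and $\mathbf Ee^{\chi_1}$. So the larger of these two expectations, say $H$, satisfies
$$n\ln H\le\tfrac12(1+2\epsilon)\kappa^2\lambda_gT+o(1)\le(1+2\epsilon)a_1^2m+o(1).$$

Let $N$ be the first $k\ge0$ with $\xi_1+\dots+\xi_k\ge(1-\epsilon)a_1r$. The sequence
$$H^{-k}\exp\Big\{\kappa\sum_{i\le k\wedge N}\xi_i+\sum_{i\le k}\chi_i\Big\}$$
is a supermartingale. Since $K(a_2r)^\alpha\ge a_2^2m$, we obtain
$$\mathbf P\big(N\le n,\ J\ge(a_2r)^\alpha\big)\le H^ne^{-2(1-\epsilon)a_1^2m-(1-\epsilon)a_2^2m}\le Ce^{-(1-4\epsilon)(a_1^2+a_2^2)m}.$$
Summing over a finite $\epsilon$-net of unit vectors $e$ gives the same bound for the event (4.4). Thus
$$\limsup m^{-1}\ln\mathbf P(\|U_T\|>r)\le-(1-4\epsilon)(1-6\epsilon)^2 .$$
Let $\epsilon\to0$. ∎

**Proof of Theorem 2.2.** The statements on $K$ are Lemma 4.1. Let $r=\sqrt{Tz_T}$, and note that
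$$\sqrt{T\Delta_T}=\big\|T(\hat F_T-F)+T\big(F-F(\cdot-\hat\vartheta_T)\big)\big\| .$$
We show, for a suitable $\varphi$ and every $\epsilon>0$, that
$$\mathbf P\Big(\big|\sqrt{T\Delta_T}-\|U_T\|\big|>\epsilon r\Big)=O(e^{-2m}). \tag{4.5}$$
Lemma 4.3 at the levels $(1\pm\epsilon)r$ then gives $-\ln\mathbf P(\Delta_T>z_T)\sim m$.

In case (i), take $\varphi=0$. Eventually $m=Kr^\alpha=o(z_T)$. The difference in (4.5) is at most $T|\hat\vartheta_T|\,\|f\|$. By Lemma 3.3, it exceeds $\epsilon r$ with probability at most $Ce^{-c\epsilon^2z_T}$. This proves (i).

In case (ii), the identity $V'f=\frac12(S'f)'$ gives $\int V'f=0$ and $\int V''f=I$. Take $\varphi=V'/I$. By Itô's formula,
$$L(\theta)=\int_0^{X_T}S(y-\theta)dy-\int_0^TV(X_t-\theta)dt,$$
so that
$$\dot L(\theta)=S(-\theta)-S(X_T-\theta)+\int_0^TV'(X_t-\theta)dt .$$
By Lemmas 3.2 and 3.3 and by (3.3), there is a constant $A$ such that, outside an event of probability $O(e^{-2m})$,
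$$|\hat\vartheta_T|\le A\sqrt{m/T},\qquad|X_T|\le Am,\qquad\Big|\int_0^T(V''(X_t)-I)dt\Big|\le A\sqrt{mT}.$$
Since $m=o(T)$, the MLE is then an interior point of $\Theta$, and $\dot L(\hat\vartheta_T)=0$. Taylor's formula and the bound $|S(x)|\le C(1+|x|)$ give
$$\Big|T\hat\vartheta_T-\int_0^T\varphi(X_t)dt\Big|\le Cm,\qquad T\big\|F-F(\cdot-\hat\vartheta_T)-\hat\vartheta_Tf\big\|\le Cm .$$
As $m=o(r)$, this proves (4.5).

It remains to identify $\lambda_g$. The same estimates with $m$ replaced by $\ln T$ show that $\sqrt{\Delta_T}-T^{-1/2}\|U_T\|\to0$ in probability. By the central limit theorem for the cycles, $T^{-1/2}U_T$ converges in law to a centred Gaussian vector with covariance $\mathrm{Cov}(Y_1)/\mu$. Its squared norm thus has the law of $\Delta$, and (2.3) gives $\lambda_g=\lambda$. ∎

## 5 Consistency

By an alternative we mean a continuous drift $S$ that satisfies $\mathcal A_0$ and is not of the form $S_*(\cdot-\theta)$ with $\theta\in\overline\Theta$.

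**Proposition 5.1.** *Let $\mathcal A_0$ and $\mathcal A_1$ hold, and let $S$ be an alternative.*

*(a) For small $a>0$, the test $\mathbf 1_{\{\delta_T>aT\}}$ has exponentially small size, and its power against $S$ tends to 1. If $\mathcal B$ holds, the same is true of $\mathbf 1_{\{\Delta_T>aT\}}$.*

*(b) If $\mathcal B$ fails, every test $\mathbf 1_{\{\Delta_T>z_T\}}$ with exponentially small size has power tending to 0. The Bahadur slope of $\Delta_T$ at $S$ is zero.*

*(c) Let $\mathcal T_\gamma$ hold with $0\le\gamma<1/4$, and suppose that $\Delta_T/T\to a$ in probability under $S$. Every test $\mathbf 1_{\{\Delta_T>z_T\}}$ with power bounded away from 0 has size at least*
$$\exp\{-(Ka^{\alpha/2}+o(1))\,T^\alpha\}.$$
*This size is attained by a test of the same form whose power tends to 1.*

**Proof.** The bounds of Section 3 on $\hat f_T-f$ and $\hat F_T-F$ use only $\mathcal A_0$ and the continuity of the drift. So under $S$ the two estimators converge in $L^2$, in probability, to the true $f_S$ and $F_S$. The distances from these functions to $f(\cdot-\theta)$ and $F(\cdot-\theta)$ are continuous and positive on $\overline\Theta$. Hence $\delta_T/T$ and $\Delta_T/T$ lie in a compact interval $[a_-,a_+]\subset(0,\infty)$ with probability tending to 1.

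Part (a) now follows from Theorem 2.1 (i) and (iii).

In (b), Theorem 2.1 (iv) forces $z_T/T\to\infty$, so the power tends to 0. With probability tending to 1, the $p$-value is at least $\mathbf P(\Delta_T>a_+T)=e^{-o(T)}$. Thus the slope is zero.

In (c), the condition on the power forces $\limsup z_T/T\le a$, and Theorem 2.2 (i) gives the bound. It is attained by letting $z_T/T$ increase to $a$ slowly enough. ∎

The test of [13] rejects when $\Delta_T>c_\varepsilon$, where $\mathbf P(\Delta>c_\varepsilon)=\varepsilon$. The next result gives the exact range of levels for which this calibration is correct on the logarithmic scale.

**Proposition 5.2.** *Let $\mathcal A_1$, $\mathcal R$ and $\mathcal T_\gamma$ hold with $0\le\gamma<1/4$. Let $\varepsilon_T\to0$ with $\ln(1/\varepsilon_T)=O(T)$. Then $\ln\mathbf P(\Delta_T>c_{\varepsilon_T})\sim\ln\varepsilon_T$ if and only if*
$$\limsup_{T\to\infty}\frac{\ln(1/\varepsilon_T)}{(2\lambda T)^{(1+\gamma)/(2-3\gamma)}}\le K^{2/(2-\alpha)} .$$

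**Proof.** Put $\omega=\ln(1/\varepsilon_T)$. By (2.3), $c_{\varepsilon_T}\sim2\lambda\omega$. By Theorem 2.2 (ii), the ratio of the two logarithms is equivalent to
$$\min\{1,\ K(2\lambda T)^{\alpha/2}\omega^{\alpha/2-1}\}.$$
Since $\alpha/(2-\alpha)=(1+\gamma)/(2-3\gamma)$, this tends to 1 exactly under the stated condition. ∎

## 6 Example

The Ornstein–Uhlenbeck process considered in [13] has $\gamma=1$. Condition $\mathcal B$ holds, and both tests admit exponentially small sizes.

Consider instead the null hypothesis
$$dX_t=-\tanh(X_t-\vartheta_0)\,dt+dW_t,$$
with $0\in\Theta$. The invariant density is logistic, $f(x)=\frac12\cosh^{-2}x$, and $V(x)=\frac12-\cosh^{-2}x$. Conditions $\mathcal A_1$, $\mathcal R$ and $\mathcal T_0$ hold with $\beta=1$. So for $z_T\to\infty$ with $z_T=O(T)$,
$$-\ln\mathbf P(\Delta_T>z_T)\sim\min\Big\{\frac{z_T}{2\lambda},\ \frac35(10\,Tz_T)^{1/3}\Big\}.$$
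In this range, the quantiles of $\Delta$ give the correct logarithmic size exactly when
$$\ln(1/\varepsilon_T)\le\big(\tfrac65+o(1)\big)\sqrt{3\lambda T}.$$

Take the alternative $S(x)=-2\tanh x$, for which $f_S(x)=\frac34\cosh^{-4}x$. The function $L(\theta)/T$ converges uniformly, in probability, to $\int\cosh^{-2}(x-\theta)f_S(x)dx-\frac12$. This limit has its only maximum at $0$, so $\hat\vartheta_T\to0$. With $t=\tanh x$ we have $F_S-F=t(1-t^2)/4$. Therefore
$$\frac{\Delta_T}T\longrightarrow\frac1{16}\int_{-1}^1t^2(1-t^2)\,dt=\frac1{60}.$$
By Proposition 5.1, the smallest size at which the EDF test detects this alternative is
$$\exp\Big\{-\Big(\frac35+o(1)\Big)\Big(\frac{T^2}6\Big)^{1/3}\Big\},$$
while the LTE test detects it with size $O(e^{-cT})$.
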